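\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{An exponential rate of convergence at the Markov--Dobrushin threshold for finite irreducible nonlinear Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time nonlinear Markov chains on $N$ states whose $k$-step kernel has Markov--Dobrushin coefficient $\alpha_k\in(0,1)$ and Lipschitz constant $\lambda_k>0$ in the measure. The known estimates give the factor $1-\alpha_k+\lambda_k$ per $k$ steps if $\lambda_k<\alpha_k$, and the rate $1/n$ if $\lambda_k=\alpha_k$. We replace this factor by a strictly smaller one, given explicitly by the kernel at equilibrium, unless the null set of the invariant measure $\pi$ contains a degenerate set that we call a trap. In particular, convergence is exponential at $\lambda_k=\alpha_k$ whenever $\pi$ is positive. For $k=1$, every equilibrium kernel with a trap belongs to a chain that attains the old rate. For positive $\pi$ and $\lambda_k\le\alpha_k$ we also prove that the sum over time of the worst-case total variation distances to $\pi$ is at most $2k\alpha_k^{-1}(4N^2+\ln(1/\min\pi))$. Examples with $k=1$ show that both terms are needed.\newline
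Keywords: 60J10; nonlinear Markov chains; Markov--Dobrushin condition; exponential ergodicity; law of large numbers
\end{abstract}

\section{Introduction}
\label{S:1}
This article studies how fast the law of a finite nonlinear Markov chain approaches its invariant measure. Our starting point is the main theorem of Shchegolev \cite{Sh}, which extends the one-step result of Butkovsky \cite{Bu} to the $k$-step transition kernels $Q_\mu$. It rests on the Markov--Dobrushin condition
\begin{equation}\label{MD}
\|Q_\mu(x,\cdot)-Q_\nu(y,\cdot)\|_{TV}\le 2(1-\alpha_k),\qquad 0<\alpha_k<1,
\end{equation}
and the Lipschitz condition
\begin{equation}\label{Lip}
\|Q_\mu(x,\cdot)-Q_\nu(x,\cdot)\|_{TV}\le\lambda_k\|\mu-\nu\|_{TV},
\end{equation}
both required for all states $x,y$ and all probability measures $\mu,\nu$. The theorem gives exponential convergence for $\lambda_k<\alpha_k$ and a bound of order $1/n$ for $\lambda_k=\alpha_k$. For $\lambda_1>\alpha_1$ ergodicity may fail \cite{Bu}.

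Later, Shchegolev and Veretennikov \cite{SV} treated small perturbations of linear chains by reducing them to the case $\lambda_k<\alpha_k$. Hsu \cite{Hsu} derived \eqref{MD} from conditions on supports and removed the assumption $\lambda_1<\infty$ made in \cite{Sh}. The general bound for $\lambda_k=\alpha_k$ in \cite{Hsu} is still of order $1/n$.

We show that on a finite state space these rates can be attained only in a degenerate situation, which cannot occur if the invariant measure is positive. Outside that situation the factor $1-\alpha_k+\lambda_k$, with $\lambda_k>0$, improves strictly, so the convergence at $\lambda_k=\alpha_k$ is exponential. The reason is that \eqref{MD} and \eqref{Lip} restrict each other. If a state $x$ gives equality in \eqref{MD} at equilibrium, then \eqref{MD} itself forbids the row $Q_\mu(x,\cdot)$ to move in the direction that would slow the convergence.

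The improved factor necessarily depends on the chain. For a positive invariant measure and $\lambda_k\le\alpha_k$ we therefore add a uniform estimate, on the sum of all distances to equilibrium. This estimate is quadratic in the number of states, and the quadratic order is attained.

Section \ref{S:2} contains the estimates, together with a version for an arbitrary metric on the state space. Section \ref{S:3} shows their sharpness for $k=1$, and gives chains covered by our estimate although $\lambda_k>\alpha_k$ for every $k$. Section \ref{S:4} gives a law of large numbers with explicit bias and variance.

\section{Improved rate of convergence estimates for $k$-step transitions}
\label{S:2}
Let $E$ be a set of $N\ge2$ states, and let $P_\mu$, $\mu\in\mathcal P(E)$, be stochastic matrices on $E$. The nonlinear Markov chain $(X_n^\mu)$ has initial law $\mu_0=\mu$ and moves at time $n$ according to $P_{\mu_n}$, where $\mu_n=\mathrm{Law}(X_n^\mu)$. Fix $k\ge1$ and put
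\[
T\mu=\mu P_\mu,\qquad Q_\mu=P_{\mu_0}P_{\mu_1}\cdots P_{\mu_{k-1}},\qquad S\mu=T^k\mu=\mu Q_\mu .
\]
A measure is invariant if it is a fixed point of $T$. We write $\mu(f)=\sum_x\mu(x)f(x)$ and
\[
d(\mu,\nu)=\tfrac12\|\mu-\nu\|_{TV}=\max_{B\subset E}(\mu(B)-\nu(B)).
\]

Under \eqref{Lip} the map $S$ is continuous, so it has a fixed point $\pi$ by Brouwer's theorem. Choose one and set
\[
Q=Q_\pi,\qquad Z=\{x:\pi(x)=0\},\qquad \pi_*=\min_{x\notin Z}\pi(x),\qquad
\Delta_n=\sup_{\mu\in\mathcal P(E)}\|\mu_n-\pi\|_{TV}.
\]
By \cite{Bu,Sh}, in the form given in \cite[Corollary 1]{Hsu}, conditions \eqref{MD} and \eqref{Lip} with $\lambda_k\le\alpha_k$ make $\pi$ the unique invariant measure, and
\begin{equation}\label{old}
\Delta_n\le2(1-\alpha_k+\lambda_k)^{[n/k]}\ \ \text{if }\lambda_k<\alpha_k,\qquad
\Delta_n\le\frac{2}{1+\alpha_k[n/k]}\ \ \text{if }\lambda_k=\alpha_k .
\end{equation}

Since $\pi Q=\pi$, we have $Q(y,Z)=0$ for $y\notin Z$. Hence \eqref{MD} gives $Q(x,Z)\le1-\alpha_k$ for all $x$. We call a nonempty set $A\subset Z$ a \emph{trap} if
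\[
Q(x,A)=1-\alpha_k\qquad\text{for every }x\in A .
\]
There is no trap if $\pi$ is positive. This is so, for instance, when $\lambda_k\le\alpha_k$ and all the matrices $P_\mu$ are irreducible. Finally, let $g$ be the smallest positive element of the finite set
\begin{equation}\label{gaps}
\mathcal G=\{1-\alpha_k-Q(x,B)+Q(y,B):\ x\ne y,\ B\subset E\}\subset[0,\infty).
\end{equation}

\begin{theorem}[Exponential convergence at the threshold]\label{th1}
Let \eqref{MD} and \eqref{Lip} hold with some $\lambda_k>0$, and let $\pi$ be a fixed point of $S$.

\smallskip\noindent
{\rm(a)} If there is no trap, then there is $\theta<1-\alpha_k+\lambda_k$, depending only on $Q$, $\alpha_k$ and $\lambda_k$, such that for all $\mu\in\mathcal P(E)$ and $n\ge0$
\begin{equation}\label{main}
\|\mu_n-\pi\|_{TV}\le2\,\theta^{[n/k]}\,\|\mu_{n\bmod k}-\pi\|_{TV}.
\end{equation}
If $\pi$ is positive, the factor $2$ can be omitted and one can take
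\begin{equation}\label{theta}
\theta=1-\alpha_k+\lambda_k-\min(g,\lambda_k\pi_*).
\end{equation}
Whenever $\theta<1$, in particular for $\lambda_k\le\alpha_k$, the measure $\pi$ is the unique invariant measure and $\Delta_n$ decays exponentially.

\smallskip\noindent
{\rm(b)} If $\pi$ is positive and $\lambda_k\le\alpha_k$, then
\begin{equation}\label{sum}
\sum_{n=0}^\infty\Delta_n\le\frac{2k}{\alpha_k}\Big(4N^2+\ln\frac1{\pi_*}\Big).
\end{equation}
\end{theorem}

Part (a) does not assume $\lambda_k\le\alpha_k$. For positive $\pi$ it gives exponential convergence in the larger range $\lambda_k<\min\{\alpha_k+g,\ \alpha_k/(1-\pi_*)\}$.

We derive Theorem \ref{th1} from a more general estimate, which does not need \eqref{MD}. Let $\rho$ be a metric on $E$ with $1\le\rho(x,y)\le D$ for $x\ne y$. For a signed measure $h$ of total mass zero, let $W(h)$ be the least cost, with respect to $\rho$, of transporting $h^+$ to $h^-$. Write $W(\mu,\nu)=W(\mu-\nu)$, so that $d\le W\le Dd$. By the Kantorovich--Rubinstein duality, $W(h)$ is the maximum of $h(f)$ over $1$-Lipschitz functions $f$. Modulo constants these functions form a polytope. We may thus fix a \emph{finite} family $\mathcal F$ of $1$-Lipschitz functions with $W(h)=\max_{f\in\mathcal F}h(f)$ for all $h$.

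Suppose that for some $r,\ell>0$ and all $\mu,\nu\in\mathcal P(E)$
\begin{align}
W(Q_\mu(x,\cdot),Q_\nu(y,\cdot))&\le r\rho(x,y)-\ell,\qquad x\ne y,\label{WA}\\
W(Q_\mu(x,\cdot),Q_\nu(x,\cdot))&\le\ell\,d(\mu,\nu),\qquad x\in E.\label{WB}
\end{align}
Again $S$ has a fixed point $\pi$, and we define $Q$, $Z$, $\pi_*$ and $\Delta_n$ as before. In this setting $g$ denotes the smallest positive number of the form
\begin{equation}\label{gaps2}
r\rho(x,y)-\ell-Qf(x)+Qf(y),\qquad f\in\mathcal F,\ x\ne y,
\end{equation}
with $g=\infty$ if there is none. All the numbers \eqref{gaps2} are nonnegative by \eqref{WA}.

\begin{theorem}\label{th2}
Let \eqref{WA} and \eqref{WB} hold. Then the series $\varphi=\ell\sum_{j\ge0}r^{-j-1}Q^j1_Z$ converges, and its Lipschitz constant $L$ with respect to $\rho$ is at most $1$. For all $\mu\in\mathcal P(E)$ and $n\ge0$,
\begin{equation}\label{Wrate}
W(\mu_n,\pi)\le(1+L)\,\theta^{[n/k]}\,W(\mu_{n\bmod k},\pi),\qquad
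\theta=r-\frac{\min(g,\ell\pi_*)}{D}\cdot\frac{1-L}{1+L}.
\end{equation}
If $r\le1$, then also $\Delta_n\le2D^2/(\ell[n/k])$ for $n\ge k$. If $r\le1$ or $\theta<1$, then $\pi$ is the unique invariant measure.
\end{theorem}

For positive $\pi$ we have $L=0$, and so $\theta<r$. Contraction in a transport distance is a standard tool; see \cite{Ol} and, for nonlinear kernels, \cite[Lemma 2.3]{Vu}. That argument yields the factor $r$, and the new part of Theorem \ref{th2} is the gain over $r$. Geometric convergence of nonexpansive maps can also be deduced from a spectral condition on their semidifferential \cite{AGN}; no differentiability is assumed here.

We begin with Theorem \ref{th2}.

\begin{proof}
For $f\in\mathcal F$ and $x\in E$, let $s_f(x)\ge0$ be the minimum of \eqref{gaps2} over $y\ne x$. Let $h$ have mass zero, and let $\kappa$ be an optimal plan from $h^+$ to $h^-$. The plan $\kappa$ vanishes on the diagonal, so
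\begin{equation}\label{frozen}
h(Qf)=\sum_{x\ne y}\kappa(x,y)\big(Qf(x)-Qf(y)\big)\le rW(h)-\ell h^+(E)-h^+(s_f).
\end{equation}
In particular, $W(hQ)\le rW(h)-\ell h^+(E)$. Apply this to $hQ^j$, multiply by $r^{-j-1}$ and sum over $j$. For $h=\delta_x-\delta_y$ the result implies
\[
\ell\sum_{j\ge0}r^{-j-1}\,|Q^j1_Z(x)-Q^j1_Z(y)|\le\rho(x,y).
\]
Since $Q^j1_Z(y)=0$ for $y\notin Z$, the series $\varphi$ converges and $L\le1$. Moreover,
\begin{equation}\label{phi}
\varphi\ge0,\qquad\varphi=0\ \text{ outside }Z,\qquad Q\varphi=r\varphi-\ell1_Z .
\end{equation}

The next lemma refines, for the pair $\mu,\pi$, inequality (4.1) of \cite{Bu}.

\begin{lemma}\label{key}
Let $\mu\ne\pi$, $h=\mu-\pi$, $p=d(\mu,\pi)$ and $H=\{x:h(x)>0\}$. Then for some $f\in\mathcal F$
\begin{equation}\label{keyineq}
W(S\mu,\pi)\le rW(\mu,\pi)-\sum_{x\in H}\Big[h(x)\max\big(s_f(x),\ell p\big)+\pi(x)\big(\ell p-s_f(x)\big)^+\Big].
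\end{equation}
In particular,
\begin{equation}\label{quad}
W(S\mu,\pi)\le rW(\mu,\pi)-\ell p^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $f\in\mathcal F$ such that
\[
W(S\mu,\pi)=(S\mu-\pi)(f)=h(Qf)+\mu(Q_\mu f-Qf).
\]
By \eqref{WB}, $Q_\mu f(x)-Qf(x)\le\ell p$. By \eqref{WA}, $Q_\mu f(x)-Qf(y)\le r\rho(x,y)-\ell$ for every $y\ne x$, which means that $Q_\mu f(x)-Qf(x)\le s_f(x)$. Therefore
\[
\mu(Q_\mu f-Qf)\le\ell p-\mu\big((\ell p-s_f)^+\big).
\]
Adding \eqref{frozen} and using $h^+(E)=p$, we get
\[
W(S\mu,\pi)\le rW(\mu,\pi)-h^+(s_f)-\mu\big((\ell p-s_f)^+\big).
\]
In the last term keep only the states of $H$ and write $\mu=h+\pi$. This gives \eqref{keyineq}. Inequality \eqref{quad} follows because $h(H)=p$.
\end{proof}

Put $c=\min(g,\ell\pi_*)$. If $s_f(x)=0$ for some $x\in H\setminus Z$, the sum in \eqref{keyineq} is at least $\ell\pi_*p$. Otherwise it is at least $g\,h(H\setminus Z)$, and $h(H\setminus Z)=p-\mu(Z)$. In both cases
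\[
W(S\mu,\pi)\le rW(\mu,\pi)-c\,(p-\mu(Z)).
\]
On the other hand, \eqref{phi} and \eqref{WB} give
\[
(S\mu)(\varphi)=\mu(Q\varphi)+\mu(Q_\mu\varphi-Q\varphi)\le r\mu(\varphi)-\ell\mu(Z)+L\ell p .
\]
Let $V(\mu)=W(\mu,\pi)+(c/\ell)\mu(\varphi)$. When the last two estimates are combined, the terms with $\mu(Z)$ cancel:
\[
V(S\mu)\le rV(\mu)-c(1-L)p .
\]
Since $c\le\ell$ and $0\le\mu(\varphi)=h(\varphi)\le LW(\mu,\pi)$, we have
\[
W(\mu,\pi)\le V(\mu)\le(1+L)W(\mu,\pi)\le(1+L)Dp .
\]
Hence $0\le V(S\mu)\le\theta V(\mu)$. As in \cite{Hsu}, we write $\mu_n=S^{[n/k]}\mu_{n\bmod k}$, and \eqref{Wrate} follows.

If $r\le1$, then by \eqref{quad} the numbers $w_m=W(S^m\mu,\pi)$ satisfy $w_{m+1}\le w_m-\ell w_m^2/D^2$. Thus $1/w_{m+1}\ge1/w_m+\ell/D^2$ as long as $w_{m+1}>0$, and $w_m\le D^2/(\ell m)$. This proves the bound on $\Delta_n$.

If $r\le1$ or $\theta<1$, then $\Delta_n\to0$, so $\pi$ is the only fixed point of $S$. The measure $T\pi$ is fixed by $S$, and so is every invariant measure. Therefore $T\pi=\pi$, and there is no other invariant measure.
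\end{proof}

We can now prove Theorem \ref{th1}.

\begin{proof}
Write $\alpha=\alpha_k$. Take the discrete metric $\rho$ and let $\mathcal F$ consist of all indicator functions. Then $W=d$ and $D=1$. Conditions \eqref{WA} and \eqref{WB} hold with $\ell=\lambda_k$ and $r=1-\alpha+\lambda_k$, and the numbers \eqref{gaps2} form the set $\mathcal G$.

\smallskip\noindent
(a) By \eqref{phi}, $L=\max\varphi$, so $\varphi\le1_Z$. Suppose that $L=1$, and let $A=\{x:\varphi(x)=1\}$. For $x\in A$,
\[
1-\alpha=r-\ell=Q\varphi(x)\le Q(x,Z)\le1-\alpha .
\]
Equality forces $Q(x,Z\setminus A)=0$ and $Q(x,A)=1-\alpha$, so $A$ is a trap. If there is no trap, then $L<1$, and (a) follows from Theorem \ref{th2}. For positive $\pi$ we have $L=0$, which gives \eqref{theta}.

\smallskip\noindent
(b) Condition \eqref{Lip} remains true when $\lambda_k$ is increased, so we take $\ell=\alpha$ and $r=1$. Let $\Gamma=\{s/\alpha:s\in\mathcal G\}$, and define the positive nondecreasing function
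\[
\Psi(q)=\min_{\gamma\in\Gamma}\Big[\max(\gamma,q)+\pi_*(1-\gamma/q)^+\Big],\qquad q>0 .
\]
In Lemma \ref{key}, write $\min_Hs_f=\alpha\gamma$ with $\gamma\in\Gamma$. The sum in \eqref{keyineq} is at least $\alpha p\max(\gamma,p)+\alpha\pi_*(p-\gamma)^+$. Consequently the numbers $p_m=d(S^m\mu,\pi)$ satisfy
\[
p_{m+1}\le p_m-\alpha p_m\Psi(p_m)\qquad\text{if }p_m>0 .
\]
We compare with an integral, as in \cite[Lemma 1]{Sh}, where this device is credited to Butkovsky. Let $G(p)=\int_p^1(\alpha q\Psi(q))^{-1}dq$. Since $q\Psi(q)$ increases, $G(p_{m+1})\ge G(p_m)+1$ whenever $p_{m+1}>0$. Hence $p_m>p>0$ implies $m\le G(p)$, whatever the initial law. It follows that
\begin{equation}\label{integral}
\frac12\sum_{m\ge1}\Delta_{km}=\int_0^1\#\{m\ge1:\Delta_{km}>2p\}\,dp\le\int_0^1G(p)\,dp=\frac1\alpha\int_0^1\frac{dq}{\Psi(q)} .
\end{equation}

The set $\Gamma$ may have exponentially many elements. We show that it occupies only $O(N^2)$ dyadic scales. For this we use a known elementary fact; see \cite{GGJ} for related bounds on geometrically increasing subset sums.

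\begin{lemma}\label{subset}
Let $0\le a_1\le\dots\le a_M$ and $b_i=(a_1+\dots+a_i)/2$. Every positive sum of a subfamily of $a_1,\dots,a_M$ lies in one of the intervals $[b_i,2b_i]$.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be such a sum, and let $i$ be the least index with $\gamma\le2b_i$. Then $\gamma>a_1+\dots+a_{i-1}$, so the subfamily contains a term of index at least $i$, and $\gamma\ge a_i$. Adding the last two inequalities gives $\gamma\ge b_i$.
\end{proof}

An element of $\mathcal G$ can be written as
\[
\big[1-\alpha-d(Q(x,\cdot),Q(y,\cdot))\big]+\sum_{z\in B}\big(Q(y,z)-Q(x,z)\big)^++\sum_{z\notin B}\big(Q(x,z)-Q(y,z)\big)^+ .
\]
The bracket is one of $N(N-1)/2$ nonnegative numbers. Sort the entries of each column of $Q$ and consider the $N-1$ differences between consecutive entries. The term indexed by $z$ above is a sum of some of the differences belonging to column $z$. Thus every element of $\mathcal G$ is a subset sum of one fixed list of $M=\frac32N(N-1)$ nonnegative numbers. By Lemma \ref{subset}, the set $\Gamma\setminus\{0\}$ is covered by at most $M$ intervals $[b_i,2b_i]$ with $b_i>0$.

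Let $\gamma$ attain the minimum in $\Psi(q)$. If $\gamma\le q/2$, then $\Psi(q)\ge q+\pi_*/2$. Otherwise $\gamma\in[b_i,2b_i]$ for some $i$ with $q<4b_i$, and $\Psi(q)\ge\max(b_i,q)$. Hence
\begin{align*}
\int_0^1\frac{dq}{\Psi(q)}&\le\int_0^1\frac{dq}{q+\pi_*/2}+\sum_i\int_0^{4b_i}\frac{dq}{\max(b_i,q)}\\
&\le\ln\Big(1+\frac2{\pi_*}\Big)+M(1+\ln4)\le1+\ln\frac1{\pi_*}+4N(N-1),
\end{align*}
where we used $\pi_*\le1/2$. Finally, $\Delta_0\le2$, and $\Delta_n$ is nonincreasing because $T^{n+1}\mathcal P(E)\subset T^n\mathcal P(E)$. So $\sum_n\Delta_n\le k\sum_{m\ge0}\Delta_{km}$, and \eqref{integral} gives \eqref{sum}.
\end{proof}

\section{Examples and sharpness of the estimates}
\label{S:3}
In this section $k=1$, $0<\alpha<1$ and $\beta=1-\alpha$. We write $h_n=\mu_n-\pi$ and $p_n=d(\mu_n,\pi)$.

\paragraph{A chain beyond the threshold.}
Let $\pi$ be any positive probability measure on $\{1,\dots,N\}$, and let $0<\lambda\le\beta$. Put
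\begin{equation}\label{ex1}
P_\mu(x,\cdot)=\alpha\pi+\big(\beta-\lambda d(\mu,\pi)\big)\delta_x+\lambda(\mu-\pi)^+ .
\end{equation}
All rows dominate $\alpha\pi$, so \eqref{MD} holds with $\alpha_1=\alpha$. For $v=(\mu-\pi)^+-(\nu-\pi)^+$ we have $P_\mu(x,\cdot)-P_\nu(x,\cdot)=\lambda(v-v(E)\delta_x)$. Half of the norm of this measure is at most $\lambda\max(v^+(E),v^-(E))\le\lambda d(\mu,\nu)$, so \eqref{Lip} holds with $\lambda_1=\lambda$. The measure $\pi$ is invariant and $\mathcal G=\{0,\beta,2\beta\}$. Thus \eqref{theta} reads
\[
\theta=\beta+\lambda(1-\pi_*).
\]

This factor is exact. A direct calculation gives
\begin{equation}\label{ex1dyn}
h_{n+1}=(\beta-\lambda p_n)h_n+\lambda h_n^+-\lambda p_n\pi .
\end{equation}
Suppose that $h_0\ne0$ is proportional to $\pi$ on $H=\{h_0>0\}$. By \eqref{ex1dyn}, the same holds for every $h_n$ with the same set $H$, and
\[
p_{n+1}=p_n\big(\beta+\lambda-\lambda\pi(H)-\lambda p_n\big)\ge\beta p_n .
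\]
For $\mu_0=\delta_z$ with $\pi(z)=\pi_*$ we obtain $p_{n+1}=p_n(\theta-\lambda p_n)$. So the chain converges to $\pi$ exponentially from every initial law if and only if $\theta<1$, that is, $\lambda<\alpha/(1-\pi_*)$. In that case $p_{n+1}/p_n\to\theta$.

The same trajectory shows that the logarithm in \eqref{sum} is needed. If $\lambda=\alpha\le1/2$, then $p_n-p_{n+1}=\alpha p_n(p_n+\pi_*)$ and $p_{n+1}\ge p_n/2$. Therefore
\[
\ln\frac{p_n+\pi_*}{p_{n+1}+\pi_*}\le\frac{p_n-p_{n+1}}{p_{n+1}+\pi_*}\le2\alpha p_n .
\]
Summing over $n$, with $p_0=1-\pi_*$, we find
\begin{equation}\label{loglower}
\sum_{n\ge0}\Delta_n\ge\frac1\alpha\ln\frac1{\pi_*}.
\end{equation}

Now let $N\ge3$, and take a trajectory as above with $H=\{1,2\}$. Add to $\mu_0$ a sufficiently small multiple of $\delta_1-\delta_2$. By \eqref{ex1dyn}, after $j$ steps this perturbation is multiplied by $\prod_{n<j}(\beta+\lambda-\lambda p_n)$. Letting $p_0\to0$ shows that the Lipschitz constant of $T^j$ in total variation is at least $(\beta+\lambda)^j$. The $j$-step conditions \eqref{MD} and \eqref{Lip} bound this constant by $1-\alpha_j+\lambda_j$ \cite[(4.1)]{Bu}. So for
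\[
\alpha<\lambda<\alpha/(1-\pi_*),\qquad\lambda\le\beta,
\]
we have $\lambda_j>\alpha_j$ for \emph{every} $j$. The estimates \eqref{old} do not apply for any number of steps, while Theorem \ref{th1} gives the exact exponential rate. Likewise, for $\lambda=\alpha$ no number of steps gives the strict inequality $\lambda_j<\alpha_j$.

\paragraph{Chains with a trap.}
For $k=1$ and $\lambda_1\le\alpha_1$, the absence of traps is the weakest condition on $Q$ that guarantees the conclusion of Theorem \ref{th1}(a).

\begin{proposition}\label{prop1}
Let $Q$ be a stochastic matrix with $d(Q(x,\cdot),Q(y,\cdot))\le\beta$ for all $x,y$, and let $\pi$ be its stationary law. Suppose that $A\ne\varnothing$, $\pi(A)=0$ and $Q(x,A)=\beta$ for all $x\in A$. Let $0<\lambda\le\alpha$. Then there is a nonlinear chain with $P_\pi=Q$, satisfying \eqref{MD} and \eqref{Lip} with constants $\alpha$ and $\lambda$, and an initial law for which
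\[
p_0=\beta,\qquad p_{n+1}=p_n(1-\alpha+\lambda-\lambda p_n).
\]
In particular, $p_{n+1}/p_n\to1-\alpha+\lambda$, and $np_n\to1/\alpha$ if $\lambda=\alpha$.
\end{proposition}

\begin{proof}
Fix $x_0\in A$ and put
\[
P_\mu(x,\cdot)=(1-t)Q(x,\cdot)+tQ(x_0,\cdot),\qquad t=\min(1,\lambda\mu(A)/\beta).
\]
All rows are convex combinations of rows of $Q$, which gives \eqref{MD}. Condition \eqref{Lip} follows from $d(Q(x,\cdot),Q(x_0,\cdot))\le\beta$. Start from $\mu_0=\alpha\pi+\beta\delta_{x_0}$. If $\mu_n(A)=p_n\le\beta$, then $t=\lambda p_n/\beta$ and
\[
p_{n+1}\ge\mu_{n+1}(A)\ge(1-t)\beta p_n+t\beta=p_n(\beta+\lambda-\lambda p_n).
\]
By \eqref{quad}, both inequalities are equalities. Induction completes the proof.
\end{proof}

\paragraph{Chains with quadratically many slow scales.}
Next we show that the term $N^2$ in \eqref{sum} has the right order.

\begin{proposition}\label{prop2}
For all $N\ge2$ and $\alpha\in(0,1)$ there is a chain on $N$ states that satisfies \eqref{MD} and \eqref{Lip} with $\alpha_1=\lambda_1=\alpha$, has $\pi(x)\ge1/(2N)$ for all $x$, and has
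\[
\sum_{n\ge0}\Delta_n\ge\frac{[N^2/4]}{40\,\alpha}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the kernel at equilibrium.}
Let $I=[N/2]$, $J=N-I-1$ and $E=\{x_1,\dots,x_I,z_0,\dots,z_J\}$, so that $I(J+1)=[N^2/4]$. Put
\[
\sigma=2^{-J-1}\alpha\beta,\qquad\omega_1=\frac{\sigma}{6N},\qquad\varepsilon_i=2^{-J}\omega_i,\qquad\omega_{i+1}=\varepsilon_i^2/8 .
\]
Let $R$ be the matrix with row sums $\beta$ whose only nonzero off-diagonal entries are
\[
R(x_i,z_j)=2^j\varepsilon_i\quad(1\le i\le I,\ 0\le j\le J),\qquad R(z_j,z_0)=\sigma\quad(1\le j\le J).
\]
Its diagonal entries are at least $\beta-\sigma\ge\beta/2$. Let $u$ be the uniform law, and let $\pi$ be the stationary law of $Q(w,\cdot)=\alpha u+R(w,\cdot)$. From $\pi(w)\ge\alpha/N+(\beta-\sigma)\pi(w)$ and $\sigma\le\alpha$ we get $\pi(w)\ge1/(2N)$.

\emph{Step 2: the dependence on the measure.}
For $0\le a\le\omega_i$, form $R^{i,a}$ from $R$ by moving mass $a$ to column $x_i$ in every row. The mass is taken as follows:
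\begin{itemize}
\item in row $x_i$, from the columns $z_0,z_1,\dots$ in this order, each being emptied before the next is used;
\item in the rows $x_{i'}$ with $i'>i$, from the diagonal;
\item in all other rows, from column $z_0$.
\end{itemize}
In each case the available mass is at least $\omega_i$. Let $t_i=2\sum_{i<i'\le I}\omega_{i'}$ and note that $2t_i\le\varepsilon_i^2$. Define
\[
R_t=R^{i,\,\omega_i-|t-t_i-\omega_i|}\quad\text{for }t_i\le t\le t_i+2\omega_i,\qquad R_t=R\quad\text{for }t\ge t_1+2\omega_1 .
\]
Then $R_0=R$. Every $R_t$ is nonnegative with row sums $\beta$, and each row of $R_t$ is $1$-Lipschitz in $t$ with respect to $\frac12\|\cdot\|_{TV}$. Therefore
\[
P_\mu(w,\cdot)=\alpha u+R_{\alpha d(\mu,\pi)}(w,\cdot)
\]
satisfies \eqref{MD} and \eqref{Lip} with $\alpha_1=\lambda_1=\alpha$, and $\pi$ is invariant.

\emph{Step 3: a test function for each scale.}
Fix $i$ and $j$. Put $\tau=2^j\varepsilon_i$, $B=\{x_i\}\cup\{z_l:l>j\}$ and $f=\alpha\sum_{n\ge0}R^n1_B$. Then $0\le f\le1$ and $Rf=f-\alpha1_B$, that is,
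\[
\alpha\big(f(w)-1_B(w)\big)=\sum_{w'\ne w}R(w,w')\big(f(w')-f(w)\big).
\]
This gives $f(z_l)=0$ for $l\le j$ and $1-f(z_l)\le\sigma/\alpha$ for $l>j$. It then gives
\[
\alpha(1-f(x_i))\le2\tau+2\omega_i\sigma/\alpha\le3\tau,\qquad\alpha f(x_{i'})\le2\omega_{i'}\le\tau\quad(i'>i).
\]
We claim that
\begin{equation}\label{push}
(R_t-R)f(w)\ge t-5\tau^2/\alpha\qquad\text{for all }w\in E,\ 0\le t\le\tau .
\end{equation}
If $t<t_i$, the left side is at least $-t\ge t-2t_i\ge t-\tau^2$. If $t\ge t_i$, then $R_t=R^{i,a}$ with $a=t-t_i\le\tau$, and row $x_i$ uses only the columns $z_0,\dots,z_j$. So in every row the mass $a$ moves from states with $f\le\tau/\alpha$ to a state with $f\ge1-3\tau/\alpha$. The left side of \eqref{push} is then at least $a(1-4\tau/\alpha)\ge t-t_i-4\tau^2/\alpha$. This proves the claim.

\emph{Step 4: a slow trajectory for each scale.}
Since $\tau/\alpha\le1/(12N)$, we may start from $\mu_0=\pi+(\tau/\alpha)(\delta_{x_i}-\delta_{z_0})$, and then $h_0(f)\ge3\tau/(4\alpha)$. By \eqref{quad}, $\alpha p_n\le\tau$ for all $n$. We have $h_{n+1}=h_nR+\mu_n(R_{\alpha p_n}-R)$ and $h_n(B)\le p_n$, so \eqref{push} yields
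\[
h_{n+1}(f)\ge h_n(f)-\alpha h_n(B)+\alpha p_n-5\tau^2/\alpha\ge h_n(f)-5\tau^2/\alpha .
\]
Consequently
\begin{equation}\label{scale}
\Delta_n\ge2h_n(f)\ge\tau/\alpha\qquad\text{for }0\le n\le1/(20\tau).
\end{equation}
The $I(J+1)$ intervals $(\tau/(2\alpha),\tau/\alpha]$ are disjoint. By \eqref{scale}, each of them contributes at least $1/(40\alpha)$ to the integral $\int_0^\infty\#\{n\ge0:\Delta_n\ge y\}\,dy=\sum_n\Delta_n$.
\end{proof}

Let $\alpha\le1/2$ and $0<\eta\le1/(2N)$. Consider all chains on $N$ states that satisfy \eqref{MD} and \eqref{Lip} with $\alpha_1=\lambda_1=\alpha$ and have $\min\pi\ge\eta$. By \eqref{sum}, \eqref{loglower} and Proposition \ref{prop2}, over this class
\[
\sup\sum_{n\ge0}\Delta_n\asymp\frac1\alpha\Big(N^2+\ln\frac1\eta\Big),
\]
with absolute constants in both directions.

The construction also shows two limits of Theorem \ref{th1}(a). First, the proof of \eqref{scale} works for any smaller $\omega_1>0$. Hence no exponential bound holds uniformly over this class, and the dependence of $\theta$ on $Q$ cannot be removed. Second, the finiteness of $E$ is essential. Take $J=0$, $I=\infty$, $\omega_1=\sigma/12$, $R_0=R$, and a positive law $u$ with $u(z_0)=1/2$. Then $\pi$ is positive and $\pi(z_0)\ge1/2$. The same proof, with \cite[(4.1)]{Bu} in place of \eqref{quad}, gives $\limsup_nn\Delta_n\ge1/(20\alpha)$.

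\paragraph{A chain without one-step overlap.}
Theorem \ref{th2} applies with $k=1$ to the chain from \cite[Section 3]{Sh},
\[
P_\mu=\begin{pmatrix}0&\gamma\mu(1)&\frac12-\gamma\mu(1)&\frac12\\[2pt]
\frac12&\frac12&0&0\\[2pt]\frac12&0&\frac12&0\\[2pt]0&\frac12&0&\frac12\end{pmatrix},\qquad0<\gamma\le\tfrac12,
\]
for which \eqref{MD} fails at $k=1$. Let $\rho(1,4)=\rho(2,3)=1$, and let the other distances between distinct states be $2$. Rows $1$ and $4$ are at $W$-distance at most $1/2$, and so are rows $2$ and $3$. Every row gives mass $1/2$ to each of the sets $\{1,4\}$ and $\{2,3\}$, so any two rows are at distance at most $1$. Thus \eqref{WA} and \eqref{WB} hold with $\ell=\gamma$ and $r=\frac12+\gamma$. The invariant measure $(\frac14,\frac14+\frac\gamma8,\frac14-\frac\gamma8,\frac14)$ is positive. So one step already proves exponential convergence for all $\gamma\in(0,\frac12]$, including the endpoint, where $r=1$.

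\section{Law of large numbers}
\label{S:4}
A law of large numbers for these chains is given in \cite[Theorem 3]{Sh}. Estimate \eqref{sum} provides a quantitative version that remains valid at $\lambda_k=\alpha_k$.

\begin{theorem}\label{th3}
Let \eqref{MD} and \eqref{Lip} hold with $0<\lambda_k\le\alpha_k$. For $F:E\to[0,1]$ put $\bar F_n=\frac1n\sum_{j=0}^{n-1}F(X_j^\mu)$. Then $\mathrm{Var}\,\bar F_n\le k/(2\alpha_kn)$, and $\bar F_n\to\pi(F)$ in $L^2$, uniformly in $\mu$. If $\pi$ is positive, then
\[
|\mathbb E\bar F_n-\pi(F)|\le\frac{k}{\alpha_kn}\Big(4N^2+\ln\frac1{\pi_*}\Big).
\]
\end{theorem}

\begin{proof}
For fixed $\mu$ the process is an inhomogeneous Markov chain, whose kernel from time $i$ to time $i+k$ is $Q_{\mu_i}$. By \eqref{MD}, for $j\ge i$ the function $P_{\mu_i}\cdots P_{\mu_{j-1}}F$ has oscillation at most $(1-\alpha_k)^{[(j-i)/k]}$. Hence
\[
\big|\mathrm{cov}\big(F(X_i^\mu),F(X_j^\mu)\big)\big|\le\tfrac14(1-\alpha_k)^{[(j-i)/k]},
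\]
and summation gives the variance bound. The bias is at most $\frac1{2n}\sum_{j<n}\Delta_j$. This tends to zero by Theorem \ref{th2}, and for positive $\pi$ it is bounded as stated by \eqref{sum}.
\end{proof}

The bias need not be of order $1/n$ if there is a trap. For the trajectory of Proposition \ref{prop1} with $\lambda=\alpha$ and $F=1_A$, it is asymptotic to $(\ln n)/(\alpha n)$.

\end{document}
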